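# A Sharp Limit on Regulating Clients' Noise without Verification under Independent Gaussian Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), privacy-sensitive clients add more noise to their local parameters than is socially desirable. Hong and Duan proposed to remove this inefficiency, without verification, by penalizing each upload's squared distance to the average. Their clients only add noise, but a server that cannot verify uploads also cannot stop a client from shrinking his parameter first. This paper determines how much regulation remains possible. We consider one round with a common global model, independent Gaussian local parameters, and privacy measured by Gaussian differential privacy. On every instance, we prove that no pure equilibrium of any mechanism improves on the social cost of unpriced averaging by more than a factor $C^*\approx2.253$, even with arbitrary aggregation and unbounded prices. The constant is sharp. It is approached by the same quadratic price with its sign reversed, whereas the penalty itself can be unboundedly worse than no pricing. The best price of anarchy for $N$ equally privacy-sensitive clients is $\Theta(N^{2/3})$. We also extend the lower bound to parameters with a hidden common Gaussian component, losing an explicit factor that grows with the correlation and with the variability of clients' costs.

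## I. Introduction

FL clients often perturb their parameters before uploading them. A client keeps the whole privacy benefit of his noise, while everyone shares the resulting training error. Hong and Duan [1] showed that this leads to an infinite price of anarchy (PoA), and designed a quadratic penalty to restore the social optimum without observing anyone's noise.

That design relies on extra noise making an upload more dispersed. Yet a client can shrink his parameter toward its mean and then add just enough noise to restore its variance. His privacy improves and the distribution of his upload stays the same. We ask what the best mechanism can achieve once this move is allowed.

Existing FL mechanisms largely leave the move out. Dorner et al. [2] use a quadratic penalty against competing clients, and assume that any added bias is uncorrelated with the client's sampling error. Chakarov et al. [3] and Chen and Wang [4] allow noise and rescaling, with scaling factors of magnitude at least one. Alkarmi et al. [5] reach the social optimum for heterogeneous clients with payments defined on the contribution levels themselves. Ghosh et al. [6] and Wang et al. [7] buy unverifiable private data by exploiting its correlation across individuals, and [7] bounds the necessary payments.

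It is well understood that peer-based payments need correlation [8] and cannot deter a deviation that preserves the law of all observables [9]. This does not settle our question, because clients also care about the model and the server can use its aggregation rule as an incentive. Committing to extreme responses is known to encourage information acquisition [10]. We determine exactly how much prices and aggregation can gain together.

Specifically, for independent Gaussian parameters we show that the gain over unpriced averaging is at most $C^*\approx2.253$ on every instance, and that this constant cannot be reduced. By comparison, the social optimum can be better by a factor of order $N^{2/3}$. Polynomial inefficiency is known for estimation games with a fixed estimator [11], while our bound covers every mechanism. The results do not contradict [1], whose clients cannot rescale. They show that its guarantee cannot be extended to clients who can, by any mechanism in our model.

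Section II gives the model. Sections III and IV treat independent and correlated parameters, respectively, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Preliminaries

**Federated Learning.** We study one round with $N\ge2$ clients. Client $i$ holds a parameter $w_i\in\mathbb R^d$ and uploads a message $\tilde w_i$. The server wants the noiseless aggregate $\bar w=\sum_i\rho_iw_i$, where $\rho_i>0$ and $\sum_i\rho_i=1$. It returns the same model $\hat w$ to all clients. The error and the training loss are

$$D=\frac1d\,\mathbb E\|\hat w-\bar w\|^2,\qquad L(D)=\kappa_1\sqrt D+\kappa_2D,$$

with $\kappa_1\ge0$ and $\kappa_2>0$. The loss $\kappa\Delta(1+\Delta/(2L_F))$ of [1] has this form with $D=\Delta^2$. The function $L$ is increasing and concave, and its elasticity $\eta(D)=DL'(D)/L(D)\in[1/2,1]$ is nondecreasing.

**Assumption 1.** We have $w_i=\mu_i+s_iZ_i$, where $s_i>0$, the $Z_i$ are independent standard Gaussian vectors, and $\mu_i$ is a constant known to client $i$.

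Here $\mu_i$ is the predictable part of the update, and $s_iZ_i$ comes from the client's own records. The server may know every $\mu_i$ and $s_i$. By translation we take $\mu_i=0$.

**Differential Privacy.** A strategy is a channel $Q$, which draws $\tilde w_i$ from a distribution $Q_{w_i}$ on a Euclidean space using private randomness. Call a pair of distributions *$\nu$-Gaussian* if it is the image of $(\mathcal N(0,1),\mathcal N(\nu,1))$ under one Markov kernel. By Blackwell's theorem, this is the $\nu$-Gaussian differential privacy of Dong, Roth and Su [12].

**Definition 1 (Privacy Level).** The level $x(Q)$ is the least $x\ge0$ such that $(Q_w,Q_{w'})$ is $x\|w-w'\|$-Gaussian for all $w,w'$.

Adding noise of standard deviation $\sigma$ gives $x=1/\sigma$, and rescaling the result by a nonzero factor does not change $x$. We take the privacy loss to be $cSx$, where $c$ is the Gaussian-mechanism constant and $S$ the sensitivity. This extends the loss $cS/\sigma$ of [1].

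All our results also hold if clients may only rescale, shift and add Gaussian noise, since the proofs never take a client out of that class.

### B. Mechanism Design at the Server

Client $i$ has privacy sensitivity $\alpha_i\in(0,1)$. Write $a_i=\alpha_icS$, $b_i=1-\alpha_i$ and $A=\sum_ib_i$. The game has two stages.

- In Stage I, the server, knowing all system parameters, announces a model $\hat w$ and prices $P_1,\dots,P_N$. These are arbitrary, possibly randomized, functions of the uploads.
- In Stage II, each client chooses a channel, of level $x_i$, to minimize $b_iL(D)+a_ix_i+\mathbb EP_i$.

We consider profiles in which $D$, all levels and all $\mathbb E|P_i|$ are finite. "Equilibrium" means pure Nash equilibrium. We impose no budget or participation constraint on the server.

**Definition 2 (Price of Anarchy).** The social cost is $SC=AL(D)+\sum_ia_ix_i$, and $OPT$ is its infimum over all aggregation rules and channels. The PoA is the supremum of $\gamma=SC/OPT$ over instances and equilibria.

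Our benchmark is *unpriced averaging*, with $\hat w=\sum_i\rho_i\tilde w_i$ and $P_i=0$. Its equilibrium quantities carry the index $0$. We use the normalized variables

$$y_i=s_ix_i,\quad z_i=\frac1{1+y_i^2},\quad u_i=\sqrt{1-z_i},\quad v_i=\rho_i^2s_i^2,\quad k_i(D)=\frac{a_i}{2b_iL'(D)v_is_i}.$$

The number $k_i$ compares client $i$'s privacy concern with his own benefit from accuracy.

## III. Game Analysis and Mechanism Design under Independent Parameters

Assumption 1 holds throughout this section.

### A. Clients' Equilibrium without Pricing

We first split the error of an arbitrary aggregation rule among the clients. Let $F_i=\mathbb E[\hat w\mid\tilde w_i]-\mathbb E\hat w$, and define $m_i\ge0$, $\lambda_i$ and $e_i$ by

$$m_i^2=\frac{\mathbb E\|F_i\|^2}{dv_i},\qquad\lambda_i=\frac{\mathbb E\langle\hat w,\rho_iw_i\rangle}{dv_i},\qquad e_i=1-2\lambda_i+m_i^2.$$

**Lemma 1.** For every mechanism and profile,

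$$D\ge\sum_iv_ie_i,\qquad|\lambda_i|\le m_iu_i,\qquad e_i\ge z_i+(m_i-u_i)^2.$$

Under averaging, equality is attained by the Gaussian strategies

$$G(y,m):\qquad\tilde w_i=m\,\frac{yw_i+s_iZ_i'}{\sqrt{1+y^2}},$$

where $Z_i'$ is fresh standard Gaussian noise. For $m>0$ this strategy has $y_i=y$, $m_i=m$ and $\lambda_i=mu_i$. Taking $m=u_i$ gives $e_i=z_i$. Hence

$$OPT=\min_{y\in[0,\infty)^N}\Big\{AL\Big(\sum_iv_iz_i\Big)+\sum_i\frac{a_iy_i}{s_i}\Big\}.\tag{1}$$

Let $\varphi_k(y)=1/(1+y^2)+2ky$ for $y\ge0$.

**Proposition 1.** Unpriced averaging has an equilibrium. In every equilibrium, $D_0=\sum_iv_iz_i^0$ and $y_i^0$ minimizes $\varphi_{k_i(D_0)}$. Any minimizer $y$ of $\varphi_k$, with $z=1/(1+y^2)$, satisfies

$$\text{either}\quad z=1,\ k\ge\tfrac14,\qquad\text{or}\quad z\le\tfrac12,\ k=z^{3/2}\sqrt{1-z}.\tag{2}$$

In particular, the minimizer is unique when $k\ne1/4$, and it is $y=0$ when $k>1/4$.

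### B. A Deviation That No Price Detects

Whatever channel client $i$ uses, he can feed it the input

$$w_i'=rw_i+\sqrt{1-r^2}\,s_iZ_i',\qquad0<r<1,\tag{3}$$

in place of $w_i$. This leaves the joint law of all uploads, and hence his expected price, unchanged. It also strictly lowers any positive privacy level. Only his own stake in the model can deter it.

To state the resulting constraint, define for $0<e<1$

$$K(e)=\max_{0\le z\le e}z^{3/2}\big(\sqrt{1-z}+\sqrt{e-z}\big).$$

**Lemma 2.** In every equilibrium of every mechanism,

$$k_i(D)\,y_i(1+y_i^2)\le\lambda_i.\tag{4}$$

Consequently, either $e_i\ge1$ or $k_i(D)\le K(e_i)$.

The server can relax (4) by overreacting to an upload, which raises $\lambda_i$ but adds error. The function $K$ describes the best tradeoff.

**Lemma 3.** The function $K$ is strictly increasing, $K(e)/e$ is nondecreasing, and $K(e)\le2e^{3/2}$. Its graph is

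$$e=z+\frac{z^2}{9(1-z)},\qquad K(e)=\frac{z^{3/2}(3-2z)}{3\sqrt{1-z}},\qquad0<z<\tfrac34.\tag{5}$$

The solution $e^*$ of $K(e^*)=1/4$ satisfies $e^*<1/2$.

By (5), $e^*$ corresponds to the root $z^*\approx0.41184$ of $16z^3(3-2z)^2=9(1-z)$. We set

$$C^*=1/e^*\approx2.253.$$

### C. Lower Bound for All Mechanisms

We can now state the main result.

**Proposition 2.** Under Assumption 1, take any instance, any equilibrium of any mechanism with social cost $SC$, and any equilibrium of unpriced averaging with social cost $SC_0$. Then

$$SC\ge SC_0/C^*.$$

The bound compares the mechanism's best equilibrium with the worst unpriced one. It does not depend on $N$, $d$, the weights or the sensitivities.

### D. Pricing Mechanism for Approaching the Bound

Consider a symmetric system with $\rho_i=1/N$, $\mu_i=0$, $s_i=s$, $a_i=a$ and $b_i=b$.

**Definition 3 (Signed Quadratic Pricing).** The server averages the uploads and charges

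$$P_i=\frac\beta d\Big\|\tilde w_i-\frac1N\sum_j\tilde w_j\Big\|^2-q,$$

where the constant $q$ balances the budget ex ante. We write $g=1+\beta(N-1)^2/(b\kappa_2)$ and require $g>0$.

For $\beta>0$ this is the penalty of [1]. When $\kappa_1=0$ and clients only add noise, the choice $g=N$ makes them internalize the whole training loss. For $\beta<0$, the server rewards distance from the average.

**Proposition 3.** Consider the symmetric system, and let $k=aN^2/(2b\kappa_2s^3)$.

1. If $\kappa_1=0$ and $g=N$, every equilibrium has $D\ge(1-1/N)^2s^2/N$. Hence $SC/SC_0\to\infty$ as $s\to\infty$.
2. If $\kappa_1=0$ and $k<1/3$, some $\beta<0$ has an equilibrium whose error $D$ is the least among all equilibria of all mechanisms.
3. Over symmetric systems, prices with $\beta<0$ and their equilibria, the supremum of $SC_0/SC$ is $C^*$. This remains true if we require $\kappa_1>0$.

The penalty fails because shrinking is the cheapest way to avoid it. A shrunken upload has little effect on the model, so its owner has even less reason to keep it accurate. A reward has the opposite effect.

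### E. The Best Possible Price of Anarchy

**Proposition 4.** Under Assumption 1, the following hold.

1. Every equilibrium of unpriced averaging has $\gamma\le6(A/\min_ib_i)^{2/3}$.
2. In the symmetric system with $\alpha_i=1/2$, $cS=2$, $\kappa_2=1$, $\kappa_1\le N^{-1/6}$ and $s\ge N^{2/3}$, every equilibrium of every mechanism has $\gamma\ge N^{2/3}/12$.
3. If sensitivities may differ, no mechanism guarantees a finite $\gamma$, even for $N=2$.

Thus the best PoA for equal sensitivities is $\Theta(N^{2/3})$, and this order is attained without prices. The lower bounds also apply to the incomplete-information setting of [1], which contains known types as a special case.

## IV. Game Analysis under Correlated Parameters

Correlation lets the server detect (3) statistically. We now show that the barrier persists unless clients' realized costs fluctuate strongly.

**Assumption 2.** We have $w_i=\mu_i+\theta+s_iZ_i$, with $\mu_i$ and $Z_i$ as before. The common component $\theta\sim\mathcal N(0,t^2I)$ is independent of the $Z_i$ and observed by nobody.

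Consider an equilibrium in which all $P_i$ and $\|\hat w-\bar w\|^2$ are square integrable. Define client $i$'s *risk* $R_i$ as the standard deviation of

$$P_i+b_iL'(D)\|\hat w-\bar w\|^2/d.$$

The second term accounts for punishments delivered through the model. Let

$$\zeta=\max_i\left\{\frac{\rho_it\sqrt D}{v_i}+\frac{R_i\,t\sqrt d}{2b_iL'(D)v_is_i}\right\}.$$

**Proposition 5.** Under Assumption 2, every such equilibrium satisfies

$$SC\ge\frac{SC_0}{C^*(1+4\zeta)},$$

where $SC_0$ is any unpriced equilibrium cost of the same system with $t=0$. For the parameters of Proposition 4(2), with $R=\max_iR_i$,

$$\gamma\ge\frac{N^{2/3}}{28\,\big(1+4N^{7/6}t/s^2+4N^2\sqrt d\,tR/s^3\big)}.\tag{6}$$

Fix $N$, $d$ and any correlation $t^2/(t^2+s^2)<1$, and let $s\to\infty$. The optimal cost stays bounded. Yet every mechanism with risk $o(s^2)$ has $\gamma\ge(1-o(1))N^{2/3}/28$. We do not claim that this risk threshold is tight.

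## V. Conclusion

We studied noise regulation when clients can also rescale their unverified uploads. For independent Gaussian parameters and a common global model, prices and aggregation together improve on unpriced averaging by at most $C^*\approx2.253$. Approaching this factor takes only a quadratic reward for distance from the average. Non-Gaussian parameters, personalized models and incentives linked across rounds remain open.

## Appendix

### A. Proof of Lemma 1

We first prove a van Trees type inequality (cf. [14]) that needs no regularity of the channel. Drop the index $i$. Let $F$ be a bounded real function of the upload, and put $f(w)=\mathbb E[F\mid w]$ and $V(w)=\operatorname{Var}(F\mid w)$.

The $\chi^2$ divergence of $\mathcal N(\nu,1)$ from $\mathcal N(0,1)$ is $e^{\nu^2}-1$, and Markov kernels do not increase it. By Cauchy–Schwarz,

$$|f(w+h)-f(w)|^2\le V(w)\big(e^{x^2\|h\|^2}-1\big).$$

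So $f$ is Lipschitz, and $|\partial_jf|\le x\sqrt V$ almost everywhere.

Let $c_j=\mathbb E[Fw^{(j)}]$, where $w^{(j)}$ is the $j$th coordinate. Gaussian integration by parts gives $c_j=s^2\mathbb E\partial_jf$, so $c_j^2\le s^2y^2\mathbb EV$. Cauchy–Schwarz also gives $c_j^2\le s^2\mathbb Ef^2$. Since $\mathbb EV+\mathbb Ef^2=\mathbb EF^2$, we obtain

$$c_j^2\le s^2u^2\,\mathbb EF^2.$$

Truncation extends this to square-integrable $F$.

By independence across clients, $\mathbb E[\hat w\mid w_i,\tilde w_i]=F_i+\mathbb E\hat w$. Thus $\lambda_i=\mathbb E\langle F_i,\rho_iw_i\rangle/(dv_i)$. Applying the inequality to the $j$th coordinate of $F_i$ and summing over $j$ gives $|\lambda_i|\le m_iu_i$. It follows that

$$e_i\ge1-2m_iu_i+m_i^2=z_i+(m_i-u_i)^2.$$

Finally, $F_i-\rho_iw_i$ is the orthogonal projection of $\hat w-\bar w$ onto the centered functions of $(w_i,\tilde w_i)$. These subspaces are mutually orthogonal, and $\mathbb E\|F_i-\rho_iw_i\|^2=dv_ie_i$. Bessel's inequality gives $D\ge\sum_iv_ie_i$. ∎

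### B. Proof of Proposition 1

Minimize the continuous, coercive function $L(\sum_iv_iz_i)+\sum_ia_iy_i/(b_is_i)$ over $y\in[0,\infty)^N$, and let client $i$ play $G(y_i,u_i)$. By Lemma 1, no deviation achieves error below $\sum_jv_jz_j$ at its own level. So this profile is an equilibrium.

Now take any equilibrium. Under averaging, $D_0=\sum_iv_ie_i^0+\|\mathbb E\hat w\|^2/d$. Shifting an upload by a constant costs no privacy, so $\mathbb E\hat w=0$.

Client $i$ can keep his mean and replace the centered part of his upload by $G(y,y/\sqrt{1+y^2})$, for any $y\ge0$. This is unprofitable, and $L$ lies below its tangent at $D_0$. With $k=k_i(D_0)$, we therefore have

$$e_i^0+2ky_i^0\le\varphi_k(y)\qquad\text{for all }y\ge0.$$

Since $e_i^0\ge z_i^0$, it follows that $e_i^0=z_i^0$ and that $y_i^0$ minimizes $\varphi_k$.

If $0$ minimizes $\varphi_k$, then $\varphi_k(0)\le\varphi_k(1)$ gives $k\ge1/4$. A positive minimizer satisfies $k=y/(1+y^2)^2=z^{3/2}\sqrt{1-z}$. Substituting this into $\varphi_k(y)\le1$ gives $y\ge1$. On $[1,\infty)$ the function $y/(1+y^2)^2$ decreases strictly from $1/4$, which proves the remaining claims. ∎

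### C. Proofs of Lemmas 2 and 3

*Privacy amplification.* We use the adaptive composition theorem of [12]. Suppose a first output is $\nu_1$-Gaussian under two hypotheses and, given any value of it, a second output is $\nu_2$-Gaussian. Then the joint output is $\sqrt{\nu_1^2+\nu_2^2}$-Gaussian. We combine this with the shift-splitting idea of [13].

Let $Q$ have level $x$, and let $Q'$ apply $Q$ to $rw+\sigma Z'$. Given $w,w'$, put

$$h=r(w'-w),\qquad h_2=\frac h{1+\sigma^2x^2},\qquad h_1=h-h_2.$$

Under the first hypothesis, draw $U\sim\mathcal N(rw,\sigma^2I)$ and then sample from $Q_U$. Under the second, draw $U\sim\mathcal N(rw+h_1,\sigma^2I)$ and then sample from $Q_{U+h_2}$. The final samples have laws $Q'_w$ and $Q'_{w'}$. By composition this pair is $\nu$-Gaussian, where

$$\nu^2=\frac{\|h_1\|^2}{\sigma^2}+x^2\|h_2\|^2=\frac{x^2\|h\|^2}{1+\sigma^2x^2}.$$

For deviation (3) we have $\sigma^2=(1-r^2)s_i^2$. As $r\uparrow1$, the new normalized level therefore satisfies

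$$y_i'\le\frac{ry_i}{\sqrt{1+(1-r^2)y_i^2}}=y_i-(1-r)y_i(1+y_i^2)+o(1-r).\tag{7}$$

*Proof of Lemma 2.* The input $w_i'$ has the law of $w_i$ and is independent of the other clients. So the deviation preserves $\mathbb EP_i$, $\mathbb E\|\hat w\|^2$ and $\mathbb E\langle\hat w,w_j\rangle$ for $j\ne i$.

Moreover, $w_i-rw_i'$ is centered and independent of $w_i'$, and hence of the new output. So $\mathbb E\langle\hat w,w_i\rangle$ is multiplied by $r$, and the new error is exactly

$$D'=D+2(1-r)v_i\lambda_i.$$

The equilibrium condition and the concavity of $L$ give

$$a_i(y_i-y_i')/s_i\le2b_iL'(D)(1-r)v_i\lambda_i.$$

Dividing by $1-r$ and using (7) proves (4).

If $e_i<1$, then $z_i\le e_i<1$, so $u_i>0$. Since $y_i(1+y_i^2)=u_iz_i^{-3/2}$, inequality (4) and Lemma 1 give

$$k_i(D)\le m_iz_i^{3/2}\le z_i^{3/2}\big(\sqrt{1-z_i}+\sqrt{e_i-z_i}\big)\le K(e_i).\qquad∎$$

*Proof of Lemma 3.* Strict monotonicity and $K(e)\le2e^{3/2}$ follow from the definition. On $(0,e)$, the maximized expression has logarithmic derivative

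$$\frac3{2z}-\frac1{2\sqrt{(1-z)(e-z)}},$$

which decreases from $+\infty$ to $-\infty$. The unique maximizer thus solves $z^2=9(1-z)(e-z)$, which gives (5).

Differentiating in $e$ at the maximizer gives $eK'(e)/K(e)=(9-8z)/(6-4z)$. This is at least $1$ for $z\le3/4$, so $K(e)/e$ is nondecreasing.

For $e=1/2$, the endpoint $z=1/2$ has value $1/4$ and is not the maximizer. Thus $K(1/2)>1/4$ and $e^*<1/2$. ∎

### D. Proof of Proposition 2

*Step 1: one client.* Let $\tau\ge1$, and let $z^0$ come from a minimizer of $\varphi_{\tau k}$. We claim that

$$e\ge\tfrac12\ \text{ or }\ k\le K(e)\qquad\Longrightarrow\qquad z^0\le C^*\tau e.\tag{8}$$

The case $e\ge1/2$ is immediate from $C^*>2$. Otherwise, suppose that $\tau e<e^*z^0$. Lemma 3 gives

$$\tau k\le\tau K(e)\le K(\tau e)<K(e^*z^0).$$

If $z^0=1$, this says $\tau k<1/4$, contradicting (2). If $z^0\le1/2$, then

$$K(e^*z^0)\le K(z^0/2)\le\tfrac32(z^0/2)^{3/2}<(z^0)^{3/2}/\sqrt2\le\tau k,$$

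where the last step uses (2). This is again a contradiction, so (8) holds.

*Step 2: privacy costs.* Let $\Pi=\sum_ia_ix_i$ and $\Pi_0=\sum_ia_ix_i^0$. At any level,

$$a_ix_i=b_iL'(D_0)v_i\cdot2k_i(D_0)y_i.$$

Since $y_i^0$ minimizes $\varphi_{k_i(D_0)}$, and since $z_i\le e_i$ and $b_i\le A$,

$$\Pi_0\le\Pi+AL'(D_0)\sum_iv_i(e_i-z_i^0)^+.\tag{9}$$

By (2), we also have $2k_i(D_0)y_i^0=2z_i^0(1-z_i^0)\le2z_i^0$. Hence

$$\Pi_0\le2AL'(D_0)D_0,\qquad SC_0\le3AL(D_0).\tag{10}$$

*Step 3: the case $D_0\ge D$.* Put $\tau=L'(D)/L'(D_0)\ge1$, so that $k_i(D_0)=\tau k_i(D)$. Lemma 2 and (8) give $\max(e_i,z_i^0)\le C^*\tau e_i$. Using (9), $L'(D_0)\le L(D_0)/D_0$ and $\sum_iv_ie_i\le D$, we get

$$SC_0\le\Pi+A\frac{L(D_0)}{D_0}\sum_iv_i\max(e_i,z_i^0)\le\Pi+C^*AL(D)\frac{\eta(D)}{\eta(D_0)}\le C^*SC.$$

*Step 4: the case $D_0<D$.* By (9) and (10),

$$\Pi_0\le\Pi+AL'(D_0)\min(D,2D_0).$$

Also,

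$$L'(D_0)\min(D,2D_0)\le\frac{\kappa_1\sqrt{2DD_0}}{2\sqrt{D_0}}+\kappa_2D\le L(D).$$

Therefore $SC_0\le\Pi+2AL(D)\le2SC\le C^*SC$. ∎

### E. Proof of Proposition 3

Let $\kappa_1=0$. Expanding both squares, client $i$'s cost is

$$\frac{b\kappa_2s^2}{N^2}\big(gm_i^2-2\lambda_i+2ky_i\big),\tag{11}$$

plus terms that he cannot affect, plus a function of the uploads' means. When the other means vanish, that function is $b\kappa_2g\|\mathbb E\tilde w_i\|^2/(N^2d)$. Zero means are therefore mutual best responses.

By Lemma 1, the bracket in (11) is at least

$$gm_i^2-2m_iu_i+2ky_i\ge\frac{\varphi_{gk}(y_i)-1}{g},$$

and $G(y_i,u_i/g)$ attains this value. So a zero-mean equilibrium exists. In every equilibrium, $y_i$ minimizes $\varphi_{gk}$ and

$$e_i=z_i+(1-z_i)(1-1/g)^2.\tag{12}$$

*Part 1.* For $g=N$, (12) gives $e_i\ge(1-1/N)^2$, which yields the bound on $D$. Without pricing, (2) gives $z_i^0\le(2k^2)^{1/3}$ once $k<1/4$. As $k$ is proportional to $s^{-3}$, the error $D_0$ stays bounded as $s\to\infty$. By (10), so does $SC_0$.

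*Part 2.* For $k<1/3$, write $k=K(e)$ using (5), which gives $z<1/2$. Choose

$$g=\frac{3(1-z)}{3-2z}\in(0,1).$$

Then $gk=z^{3/2}\sqrt{1-z}<1/4$, so Proposition 1 gives $z_i=z$. Equation (12) becomes $e_i=e$, and the zero-mean equilibrium has $D=es^2/N$. By Lemma 2, every equilibrium of every mechanism has $e_i\ge e$ for all $i$. So this error is the least possible.

*Part 3.* In Part 2, take $z\in(z^*,1/2)$, so that $k>1/4$. Unpriced clients then choose $y_i^0=0$, and $SC_0=b\kappa_2s^2$. The priced equilibrium has

$$SC=b\kappa_2s^2\,(e+2ky/N),\qquad y=\sqrt{1/z-1}.$$

Letting $N\to\infty$ and $z\downarrow z^*$ gives $SC_0/SC\to C^*$. Proposition 2 shows that no larger ratio occurs.

To allow $\kappa_1>0$, fix $N$ and $z$. Over zero-mean profiles $G(y_i,m_i)$ with $(m,y)\in[0,\infty)^{2N}$, minimize

$$\frac{\kappa_2s^2}{N^2}\sum_i\big(gm_i^2-2m_iu_i+2ky_i\big)+\kappa_1\sqrt D.$$

A unilateral change alters this function by $1/b$ times the deviator's change in cost. Deviations with $\lambda_i<m_iu_i$ or a nonzero mean are no better than the corresponding Gaussian strategy. Thus every minimizer is an equilibrium.

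The first term is coercive and has a unique minimizer, both for our $g$ and for $g=1$. The second term is continuous and nonnegative. As $\kappa_1\downarrow0$, the minimizers therefore converge to the two equilibria above, and their social costs converge too. ∎

### F. Proof of Proposition 4

*Part 1.* We use a scaling comparison, in the spirit of [11]. Mark a minimizer of (1) by a star, and put $W=A/\min_ib_i$. If $D_0\le2D^*$, then (10) gives $SC_0\le6\,OPT$.

Otherwise let $h=\sqrt{D_0/(2D^*)}>1$. Comparing $y_i^0$ with $y_i^*/h$ in $\varphi_{k_i(D_0)}$ gives

$$z_i^0\le h^2z_i^*+2k_i(D_0)y_i^*/h.$$

Multiply by $v_iL'(D_0)$ and sum over $i$. Since $h^2D^*=D_0/2$, we obtain $L'(D_0)D_0\le2\Pi^*/(h\min_ib_i)$. As $\eta\ge1/2$, this gives $AL(D_0)\le4W\Pi^*/h$.

Concavity also gives $AL(D_0)\le2h^2AL(D^*)$. Multiplying this by the square of the previous bound,

$$(AL(D_0))^3\le32W^2(\Pi^*)^2AL(D^*)\le\tfrac{128}{27}W^2\,OPT^3.$$

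By (10), $SC_0\le6W^{2/3}OPT$.

*Part 2.* Averaging with additive noise $\sigma=N^{1/3}$ shows that

$$OPT\le\tfrac12\big(3N^{2/3}+\kappa_1N^{5/6}\big)\le2N^{2/3}.\tag{13}$$

Suppose that an equilibrium has $D<N^{1/3}/3$. By Lemma 1, some client has $e_i\le ND/s^2<1$. Lemmas 2 and 3 then give

$$\frac{N^2}{L'(D)s^3}\le2\Big(\frac{ND}{s^2}\Big)^{3/2},$$

that is, $D^{3/2}L'(D)\ge\sqrt N/2$. However,

$$D^{3/2}L'(D)=D^{3/2}+\kappa_1D/2<\big(3^{-3/2}+\tfrac16\big)\sqrt N<\sqrt N/2.$$

Hence $D\ge N^{1/3}/3$ and $SC\ge N^{4/3}/6$. Together with (13), this proves the claim.

*Part 3.* Since $e_1\le D/v_1$, Lemmas 2 and 3 show that either $D\ge v_1$ or $D^{3/2}L'(D)\ge a_1\rho_1/(4b_1)$. Let $\alpha_1\to1$ and $s_1\to\infty$, keeping all other parameters fixed. Then $D\to\infty$ and $SC\ge b_2L(D)\to\infty$. Meanwhile, additive noise of unit variance keeps $OPT$ bounded. ∎

### G. Proof of Proposition 5

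Take $\mu_i=0$ and write $\xi_i=s_iZ_i$. Redefine

$$F_i=\mathbb E[\hat w\mid\tilde w_i,\theta]-\mathbb E[\hat w\mid\theta],\qquad\lambda_i=\frac{\mathbb E\langle\hat w,\rho_i\xi_i\rangle}{dv_i}.$$

Apply Lemma 1 conditionally on $\theta$ and average, using Cauchy–Schwarz for $|\lambda_i|\le m_iu_i$. All three conclusions of the lemma remain valid.

Let client $i$ deviate by (3), and put $h=1-r$. The privacy bound (7) is unchanged. Now $w_i'=r\theta+\xi'$, where $\xi'\sim\mathcal N(0,s_i^2I)$ is independent of $\theta$ and of the other clients.

Consider the tuple formed by $\theta$, the channel inputs, the uploads and the server's outputs. Its law after the deviation has density

$$\Lambda=\exp\Big(-\frac{h\langle\theta,\xi_i\rangle}{s_i^2}-\frac{h^2\|\theta\|^2}{2s_i^2}\Big)$$

with respect to its equilibrium law. For small $h$, we have $\mathbb E\Lambda^2=(1-2h^2t^2/s_i^2)^{-d/2}$. Thus

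$$\|\Lambda-1\|_2=ht\sqrt d/s_i+o(h).\tag{14}$$

Gaussian regression gives $\xi_i=r\xi'+\sqrt{1-r^2}\,s_iZ''$, where $Z''$ is standard Gaussian and independent of the deviated tuple. Hence

$$w_i'-w_i=h\big(w_i'-(1+r)\theta\big)-\sqrt{1-r^2}\,s_iZ''.$$

Let $X=\hat w-\bar w$ under the equilibrium law. Changing measure gives

$$D'=\frac1d\,\mathbb E\Big[\Lambda\,\|X+h\rho_i(\xi_i-r\theta)\|^2\Big]+(1-r^2)v_i.$$

We have $\rho_i\mathbb E\langle X,\xi_i\rangle=dv_i(\lambda_i-1)$ and $|\mathbb E\langle X,\theta\rangle|\le dt\sqrt D$. Expanding, with (14) and $\mathbb E\|X\|^4<\infty$, yields

$$D'-D\le\frac1d\,\mathbb E\big[(\Lambda-1)\|X\|^2\big]+2h\big(v_i\lambda_i+\rho_it\sqrt D\big)+o(h).$$

The expected price changes by $\mathbb E[(\Lambda-1)P_i]$. By concavity of $L$, Cauchy–Schwarz and (14), the two terms containing $\Lambda-1$ raise the client's cost by at most $hR_it\sqrt d/s_i+o(h)$ in total. The equilibrium condition and (7) now give

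$$k_i(D)\,y_i(1+y_i^2)\le\lambda_i+\zeta.$$

If $e_i<1/2$, then $e_i\ge(1-\lambda_i)^2$ forces $\lambda_i>1/4$, so $\lambda_i+\zeta\le(1+4\zeta)\lambda_i$. As in Lemma 2, it follows that $k_i(D)/(1+4\zeta)\le K(e_i)$.

In Step 3 of Appendix D, apply (8) with $k_i(D)/(1+4\zeta)$ in place of $k$ and $(1+4\zeta)\tau$ in place of $\tau$. Steps 2–4 then prove the first claim.

For (6), note that (13) holds for every $t$. If $D>N^{1/3}$, then $\gamma\ge N^{2/3}/4$. Otherwise, $L'\ge1$ gives

$$\zeta\le N^{7/6}t/s^2+N^2\sqrt d\,tR/s^3.$$

Appendix F gives $SC_0\ge N^{4/3}/6$, and $12C^*<28$. ∎
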